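\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\e}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp error bounds for predictors of high frequency signals\\ based on integrals of arbitrary orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real signals with the spectral gap $(-\Omega,\Omega)$ are predicted, at a fixed horizon $T$, from the current values of $d$ iterated or fractional integrals. The spectra lie in the unit ball of $L_1$ with a non-decreasing weight $W$ such that $\omega^{-r}W(\omega)$ is non-increasing for some $r>0$. As $d\to\infty$, the minimax error for the best integer orders is asymptotic to $1/W(\sqrt{\Omega d/T})$, and polynomials of degree $d$ in $1/\omega$ attain it. Fractional orders attain $1/W(\sqrt{2\Omega d/T})$. No orders with non-negative real parts do asymptotically better, even for nonlinear predictors. The proof rests on a growth inequality, with the exact exponent, for sums of $d$ complex powers that are bounded on two rays.
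\end{abstract}

\section{Introduction}
This paper concerns the cost of predicting continuous time signals whose spectrum is integrable and misses an interval $(-\Omega,\Omega)$. Dokuchaev \cite{D22} showed that such a signal can be predicted, at any horizon $T$ and with any accuracy, by a linear combination of its first $d$ iterated integrals. The transfer function is a polynomial in $1/(i\omega)$ supplied by the Stone--Weierstrass theorem, which does not tell how large $d$ must be.

Predictors for spectral gaps were later constructed for discrete time signals \cite{D23} and for unbounded signals \cite{D24}. Limits on the advance that a causal filter can give to a smooth pulse have been studied in physics; see \cite{NSK} for a square root law for one particular cascade, and \cite{MSW} for filters of bounded gain. We know of no earlier lower bound for the predictors of \cite{D22}.

There are three natural ways to try to improve these predictors without using more integrals. One can combine the integrals nonlinearly, replace the orders $1,\dots,d$ by other integers, or allow fractional and complex orders. We determine what each of them gives, in the worst case over the weighted classes defined below and for fixed $T$ as $d\to\infty$. The first two give nothing: the error corresponds to losing the frequencies above $\sqrt{\Omega d/T}$. The third raises this cutoff to $\sqrt{2\Omega d/T}$ and no further. For power weights, this means that exactly half of the integrals can be saved.

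The main difficulty is a lower bound that is uniform in the orders. Polynomial inequalities are of no help, because the orders need not be bounded or separated. Inequalities for exponential sums in terms of the number of terms go back to Tur\'an \cite{T}; see also \cite{N,BE,E}. Recently, Zhang \cite{Z} found the growth exponent of a sparse Fourier sum outside an interval, up to a constant factor. These results compare values along one line. Causality leads instead to an exponential sum bounded on two parallel half-lines, and we need its growth between them with the exact constant. This is Theorem \ref{Th3}, which appears to be new. Its proof starts from the Blaschke product estimate that is standard in M\"untz theory (see \cite{BE}, and \cite{A} for M\"untz problems in an angle). The additional step is an averaging over hyperbolic circles, which removes the dependence on the exponents without changing the exponential rate.

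Section \ref{secDef} defines the signal classes and the minimax error. Section \ref{secM} states the main theorem, describes the fractional predictors, and gives the growth inequality. Section \ref{secD} discusses the cost of implementation. All proofs are collected in Section \ref{secP}.

\section{Setting and definitions}\label{secDef}
Fix $\Omega>0$ and $T>0$. As in \cite{D22}, $\X_\Omega$ denotes the set of real signals
\[
x(t)=\frac1{2\pi}\int_{|\omega|\ge\Omega}e^{i\omega t}X(i\omega)\,d\omega,\qquad X(i\cdot)\in L_1 .
\]
Throughout, $W:[\Omega,\infty)\to(0,\infty)$ is a fixed weight such that, for some $r>0$,
\begin{equation}\label{W}
W(\omega)\le W(b\omega)\le b^rW(\omega),\qquad b\ge1,\quad \omega\ge\Omega .
\end{equation}
The basic example is $W(\omega)=\omega^r$. Put
\[
\|x\|_W=\frac1{2\pi}\int_{|\omega|\ge\Omega}W(|\omega|)|X(i\omega)|\,d\omega,\qquad
\U_W=\{x\in\X_\Omega:\ \|x\|_W\le1\}.
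\]
Uniform predictability is proved in \cite{D22} for classes with $\|X(i\cdot)\|_{L_1}\le1$ and uniformly small spectral tails. Each such class lies in some $\U_W$ with unbounded $W$. Indeed, if the tails beyond $\omega_j\ge\Omega$ are at most $2^{-j}$, one can take $W(\omega)=\sum_{j\ge1}\min(1,2^{-j}\omega/\omega_j)$.

All powers are principal. For $\Re\lambda\ge0$, the integral of order $\lambda$ of $x\in\X_\Omega$ is
\[
h_\lambda(x)(t)=\frac1{2\pi}\int_{|\omega|\ge\Omega}e^{i\omega t}(i\omega)^{-\lambda}X(i\omega)\,d\omega .
\]
Thus $h_0(x)=x$, and $h_1,h_2,\dots$ are the iterated integrals used in \cite{D22}. All these operators are causal: $(\delta+i\omega)^{-\lambda}\to(i\omega)^{-\lambda}$ uniformly outside the gap as $\delta\downarrow0$, so for $\Re\lambda>0$
\[
h_\lambda(x)(t)=\lim_{\delta\downarrow0}\frac1{\Gamma(\lambda)}\int_0^\infty e^{-\delta\tau}\tau^{\lambda-1}x(t-\tau)\,d\tau ,
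\]
and the case $\Re\lambda=0$ follows by continuity in $\lambda$.

A \emph{set of orders} is a finite set $\Lambda\subset\{\Re\lambda\ge0\}$ that is closed under conjugation. Since $h_{\bar\lambda}(x)=\overline{h_\lambda(x)}$, the values $h_\lambda(x)(t)$, $\lambda\in\Lambda$, amount to $|\Lambda|$ real numbers.

\begin{definition}
The minimax error of a set of orders $\Lambda$ is
\[
E_T(\Lambda)=\inf_H\ \sup_{x\in\U_W}\ \sup_{t\in\R}\ \bigl|x(t+T)-H\bigl((h_\lambda(x)(t))_{\lambda\in\Lambda}\bigr)\bigr| ,
\]
where $H$ runs over all functions $\C^\Lambda\to\R$. We write $E^{\Z}_d$, $E^{\R}_d$ and $E^{\C}_d$ for the infimum of $E_T(\Lambda)$ over the sets of at most $d$ integer, real and complex orders, respectively.
\end{definition}
The same formula defines $E_{-T}(\Lambda)$, the error of estimating the past value $x(t-T)$ from these data. The sign $\sim$ means that the ratio tends to $1$.

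\section{The main result}\label{secM}
\begin{theorem}\label{Th1}
Let $\Omega$, $T$ and a weight $W$ satisfying \eqref{W} be fixed. Then, as $d\to\infty$,
\begin{itemize}
\item[(i)] $\displaystyle E^{\Z}_d\ \sim\ E_T(\{1,\dots,d\})\ \sim\ \frac1{W\bigl(\sqrt{\Omega d/T}\bigr)}$;
\item[(ii)] $\displaystyle E^{\C}_d\ \sim\ E^{\R}_d\ \sim\ \frac1{W\bigl(\sqrt{2\Omega d/T}\bigr)}$.
\end{itemize}
\end{theorem}

These errors are achieved by linear predictors. Let $\Psi(\Lambda)$ be the set of functions $\psi(s)=\sum_{\lambda\in\Lambda}a_\lambda s^{-\lambda}$ with $a_{\bar\lambda}=\overline{a_\lambda}$. Such a $\psi$ is the transfer function of the real predictor $\sum a_\lambda h_\lambda(x)$. The following is a case of Smolyak's lemma on optimal recovery of linear functionals (see \cite{MR}).

\begin{lemma}\label{L1}
For every set of orders $\Lambda$,
\[
E_T(\Lambda)=\sup\bigl\{|x(T)|:\ x\in\U_W,\ h_\lambda(x)(0)=0\ \ \forall\lambda\in\Lambda\bigr\}
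=\min_{\psi\in\Psi(\Lambda)}\ \sup_{|\omega|\ge\Omega}\frac{|e^{i\omega T}-\psi(i\omega)|}{W(|\omega|)} .
\]
A minimizing $\psi$ gives a predictor with error $E_T(\Lambda)$. The same holds with $-T$ in place of $T$.
\end{lemma}

\subsection{A family of fractional predictors}
For $0<\alpha<2$, let $\Lambda_{\alpha,d}=\{\alpha,2\alpha,\dots,d\alpha\}$. The corresponding linear predictors are
\begin{equation}\label{pred}
\widehat y(t)=\sum_{k=1}^d a_k\,h_{k\alpha}(x)(t),\qquad a_k\in\R .
\end{equation}
For $\alpha=1$ they are the predictors of \cite{D22}. Put
\[
c_\alpha=\sqrt{2\alpha}\,\Bigl(1-\frac\alpha2\Bigr)^{\frac1\alpha-\frac12}.
\]
This constant increases with $\alpha$, since $(\log c_\alpha)'=-\alpha^{-2}\log(1-\alpha/2)$. Also $c_1=1$, and $c_\alpha\to2$ as $\alpha\uparrow2$.

\begin{theorem}\label{Th2}
Under the assumptions of Theorem \ref{Th1}, the following is true as $d\to\infty$.
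\begin{itemize}
\item[(i)] For fixed $\alpha\in(0,2)$, we have $E_T(\Lambda_{\alpha,d})\sim1/W\bigl(\sqrt{c_\alpha\Omega d/T}\bigr)$.
\item[(ii)] For fixed $\alpha\in(1,2)$, there is $C>0$ such that $\liminf E_{-T}(\Lambda_{\alpha,d})\,W(Cd^{1-\alpha/2})\ge1$.
\end{itemize}
\end{theorem}

Part (ii) shows what is given up for the gain. For integer orders, time reversal gives $E_{-T}(\Lambda)=E_T(\Lambda)$, so the data describe the past and the future equally well. Now let $1<\alpha<2$ and $W(\omega)=\omega^r$. Then the data determine $x(t+T)$ with an error of order $d^{-r/2}$, while the error for $x(t-T)$ is at least of order $d^{-r(2-\alpha)/2}$. Although they are computed from the past, these integrals describe the future value more accurately than the past one.

\subsection{Growth of transfer functions with few terms}
Here the gap is normalized to $(-1,1)$. Let $S_d(s)$ be the supremum of $|\psi(s)|$ over all
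\[
\psi(s)=\sum_{j=1}^d a_js^{-\lambda_j},\qquad a_j\in\C,\quad \Re\lambda_j\ge0,
\]
such that $|\psi(i\omega)|\le1$ for all real $\omega$ with $|\omega|\ge1$. No symmetry, separation or upper bound is imposed on the $\lambda_j$. The functions $s^{-n}$ show that $S_d(s)=\infty$ for $0<|s|<1$.

\begin{theorem}\label{Th3}
Let $\Re s>0$ and $|s|>1$, and put $\displaystyle\Phi(s)=\arsinh\frac{2\Re s}{|s|^2-1}$.
\begin{itemize}
\item[(i)] For every $d\ge1$,
\[
S_d(s)\le 6d^2\Bigl(\frac{|s|\,(1+\log|s|)}{\Re s}\Bigr)^{1/2}e^{d\Phi(s)} .
\]
\item[(ii)] The exponent is exact: $d^{-1}\log S_d(s)\to\Phi(s)$ as $d\to\infty$.
\end{itemize}
\end{theorem}
For real $s>1$, we have $e^{\Phi(s)}=(s+1)/(s-1)$. The factor $2$ in the definition of $\Phi$ is the factor $2$ in Theorem \ref{Th1}(ii).

\section{On the cost of implementation}\label{secD}
Let $W(\omega)=\omega^r$. By Theorem \ref{Th1}, the least number of integrals that guarantees an error $\e$ is asymptotic, as $\e\to0$, to
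\[
\frac T\Omega\,\e^{-2/r}\quad\text{for integer orders},\qquad
\frac T{2\Omega}\,\e^{-2/r}\quad\text{for real or complex orders}.
\]
The lower bounds remain valid if each order (or conjugate pair) is chosen after the previous integrals have been seen. To check this, take the set $\Lambda$ that is chosen when all observed values are zero, and apply the first equality of Lemma \ref{L1} to the signals $\pm x$.

The predictor \eqref{pred} uses the outputs of a cascade of $d$ identical integrators $h_\alpha$. Its best coefficients solve the convex problem in Lemma \ref{L1} and do not depend on the signal. Most of the gain is available for a fixed $\alpha$: we have $c_{1.5}\approx1.37$, $c_{1.9}\approx1.80$ and $c_{1.99}\approx1.97$. The constant $2$ is obtained by letting $\alpha$ tend to $2$ slowly with $d$. One cannot take $\alpha=2$. In that case $\psi(i\omega)$ is real, and the error is at least $\sup_{\omega\ge\Omega}|\sin\omega T|/W(\omega)$ for every $d$.

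The number $d$ counts the integrals used. It is not a state dimension, since a fractional integrator has no finite-dimensional linear realization. The upper bounds assume exact values of the integrals, and we make no claim about their numerical stability. We also do not treat horizons growing with $d$, or weights growing faster than any power.

\section{Proofs}\label{secP}
\emph{Proof of Lemma \ref{L1}.}
Denote the middle expression by $S$, and the supremum on the right by $\delta(\psi)$. Consider the real normed space $Y=\{x\in\X_\Omega:\|x\|_W<\infty\}$. For $\psi\in\Psi(\Lambda)$, the functional
\[
\ell_\psi(x)=x(T)-\sum_{\lambda}a_\lambda h_\lambda(x)(0)
=\frac1\pi\Re\int_\Omega^\infty\bigl(e^{i\omega T}-\psi(i\omega)\bigr)X(i\omega)\,d\omega
\]
has norm $\delta(\psi)$ on $Y$. As $\U_W$ is shift invariant, the predictor defined by $\psi$ has error $\delta(\psi)$. Hence $E_T(\Lambda)\le\delta(\psi)$.

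Let $Y_0\subset Y$ be the common kernel of the functionals $h_\lambda(\cdot)(0)$. For $x\in Y_0$, the signals $x$ and $-x$ give the same data at $t=0$, so $S\le E_T(\Lambda)$. By the Hahn--Banach theorem, the functional $x\mapsto x(T)$ on $Y_0$ has an extension $\ell$ to $Y$ of norm $S$. The difference $x(T)-\ell(x)$ vanishes on $Y_0$, so it is a real linear combination of the $\Re h_\lambda(x)(0)$ and $\Im h_\lambda(x)(0)$. Thus $\ell=\ell_\psi$ for some $\psi\in\Psi(\Lambda)$, and $\delta(\psi)=S$. The sign of $T$ was not used. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th3}.}
We begin with (i). Write $s=e^z$ with $z=y+i\theta$, $y>0$ and $|\theta|<\pi/2$. Then $\Phi=\Phi(s)$ satisfies $\sinh\Phi=\cos\theta/\sinh y$. Given an admissible $\psi$, put
\[
f(\xi)=\sum_{j=1}^da_je^{-\mu_j\xi},\qquad \mu_j=\lambda_j+\frac1{2y}.
\]
Then $\Re\mu_j>0$, and
\begin{equation}\label{fL2}
|\psi(s)|=\sqrt e\,|f(z)|,\qquad \int_0^\infty|f(t\pm i\pi/2)|^2dt\le\int_0^\infty e^{-t/y}dt=y .
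\end{equation}
We shall use Cauchy's formula in the half-strip $\Re\xi>0$, $|\Im\xi|<\pi/2$. The vertical side, where $f$ is not controlled, will be handled through the entire function of exponential type
\[
A(\zeta)=\int_{-\pi/2}^{\pi/2}f(i\phi)e^{i\zeta\phi}\,d\phi .
\]

\emph{Step 1: a bound that depends on the exponents.} Termwise integration gives
\[
A(\zeta)=i\bigl(e^{i\pi\zeta/2}F_+(\zeta)-e^{-i\pi\zeta/2}F_-(\zeta)\bigr),\qquad
F_\pm(\zeta)=\sum_j\frac{a_je^{\mp i\pi\mu_j/2}}{\mu_j-\zeta}.
\]
For imaginary $\zeta$, we have $F_\pm(\zeta)=\int_0^\infty f(t\pm i\pi/2)e^{\zeta t}dt$. By Plancherel's theorem and \eqref{fL2}, $\frac1{2\pi}\int_\R|F_\pm(it)|^2dt\le y$. Let
\[
B(\zeta)=\prod_{j=1}^d\frac{\zeta-\mu_j}{\zeta+\bar\mu_j}.
\]
The rational functions $BF_\pm$ have no poles in $\Re\zeta\ge0$ and vanish at infinity, and $|B|=1$ on the imaginary axis. Cauchy's formula and the Cauchy--Schwarz inequality give $|B(\zeta)F_\pm(\zeta)|^2\le y/(2\Re\zeta)$. Therefore
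\begin{equation}\label{AB}
|A(\zeta)B(\zeta)|\le\Bigl(\frac{2y}{\Re\zeta}\Bigr)^{1/2}e^{\pi|\Im\zeta|/2},\qquad \Re\zeta>0 .
\end{equation}

\emph{Step 2: averaging.} Put $\tau=\Phi+1/d$ and $q=e^{-\tau}$. For $\rho>0$ and $\eta\in\R$, the map
\[
\zeta(w)=\rho\Bigl(i\eta+\frac{1+w}{1-w}\Bigr)
\]
takes the unit disc onto the right half-plane, and $\zeta(0)=\rho(1+i\eta)$. We average the logarithm of \eqref{AB} over the circle $w=qe^{i\phi}$.

Each factor of $B(\zeta(w))$ is an automorphism of the disc, with a zero at some point $b$. By Jensen's formula, the mean of the logarithm of its modulus is $\log\max(q,|b|)\ge-\tau$. Next, $\Re\zeta(w)=\rho(1-q^2)/|1-w|^2$, so the mean of $\log\Re\zeta(w)$ is $\log(\rho(1-q^2))$. Finally, $\Im\zeta(w)=\rho(\eta+v(\phi))$, where
\[
v(\phi)=\Im\frac{1+qe^{i\phi}}{1-qe^{i\phi}}=\frac{\partial}{\partial\phi}\log|1-qe^{i\phi}|^2 .
\]
Since $\log|A(\zeta(w))|$ is subharmonic, we obtain
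\begin{equation}\label{Aray}
|A(\rho(1+i\eta))|\le\Bigl(\frac{2y}{\rho(1-q^2)}\Bigr)^{1/2}
\exp\Bigl(d\tau+\frac\rho4\int_0^{2\pi}|\eta+v(\phi)|\,d\phi\Bigr).
\end{equation}
The exponents $\mu_j$ no longer appear in this bound.

\emph{Step 3: the choice of $\eta$.} The point $(1+w)/(1-w)$ runs once around a circle with a real centre and radius $1/\sinh\tau$. As $\eta$ increases from $-1/\sinh\tau$ to $1/\sinh\tau$, the set $\{\phi:\eta+v(\phi)>0\}$ is therefore an arc whose length grows continuously from $0$ to $2\pi$. Fix $\eta$ so that this length is $\pi-2\theta$. Let $w_1,w_2$ be the corresponding endpoints on $|w|=q$, and put
\[
y'=\Bigl|\log\frac{|1-w_2|}{|1-w_1|}\Bigr| .
\]
The function $v$ has mean zero, and its integral over the arc is at most $2y'$. Hence
\begin{equation}\label{mean}
\int_0^{2\pi}|\eta+v|\,d\phi=2\int_{\rm arc}(\eta+v)\,d\phi-2\pi\eta\le4(y'-\eta\theta).
\end{equation}
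Since $v$ takes the same value at both endpoints, the difference
\[
\frac{1+w_1}{1-w_1}-\frac{1+w_2}{1-w_2}=\frac{2(w_1-w_2)}{(1-w_1)(1-w_2)}
\]
is real, and so equals $(1-q^2)(|1-w_1|^{-2}-|1-w_2|^{-2})$. Taking moduli and using $|w_1-w_2|=2q\cos\theta$, we find
\[
\sinh y'=\frac{2q\cos\theta}{1-q^2}=\frac{\cos\theta}{\sinh\tau}\le e^{-1/d}\sinh y .
\]
In particular, $y-y'\ge(\sinh y-\sinh y')/\cosh y\ge(1-e^{-1/d})\tanh y$. With $\tau\ge1/d$ and $1-e^{-t}\ge t/(1+t)$, this gives
\begin{equation}\label{small}
y-y'\ge\frac{\tanh y}{2d},\qquad 1-q^2\ge\frac2{3d},\qquad |1+i\eta|\le\sqrt2\,d .
\end{equation}
On the ray $\zeta=\rho(1+i\eta)$ we have $\Re(\zeta z)=\rho(y-\eta\theta)$. By \eqref{Aray} and \eqref{mean}, on this ray
\begin{equation}\label{decay}
|A(\zeta)e^{-\zeta z}|\le\Bigl(\frac{2y}{\rho(1-q^2)}\Bigr)^{1/2}e^{d\tau}e^{-\rho(y-y')} .
\end{equation}

\emph{Step 4: Cauchy's formula.} The point $z$ lies at distance at least $\cos\theta$ from the horizontal sides of the half-strip. By \eqref{fL2} and the Cauchy--Schwarz inequality, these two sides together contribute at most $(y/(\pi\cos\theta))^{1/2}$ to $|f(z)|$. The vertical side contributes
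\[
\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{f(i\phi)}{z-i\phi}\,d\phi=\frac1{2\pi}\int_0^\infty A(\zeta)e^{-\zeta z}\,d\zeta .
\]
The function $A(\zeta)e^{-\zeta z}e^{(y-y')\zeta}$ has exponential type. It is bounded on the positive axis, where $A$ is bounded, and on the ray in \eqref{decay}. The angle between them is less than $\pi/2$, so the function is bounded in this angle by the Phragm\'en--Lindel\"of principle. We may therefore turn the path of integration to that ray. By \eqref{decay}, \eqref{small} and $y\coth y\le1+y$, the contribution has modulus at most
\[
\frac{|1+i\eta|\sqrt y\,e^{d\tau}}{\sqrt{2\pi(1-q^2)(y-y')}}\le e\,d^2\sqrt{1+y}\;e^{d\Phi}.
\]
Since $\sqrt e\,(e+\pi^{-1/2})<6$, statement (i) follows.

We turn to (ii). For $|u|<1$ and $|w|<1$, expand a power of a Blaschke factor:
\[
\Bigl(\frac{w+u}{1+uw}\Bigr)^{d-1}=\sum_{n\ge0}Q_n(u)w^n,\qquad
Q_n(u)=\sum_{j=0}^{\min(n,d-1)}\binom{d-1}{j}\binom{1-d}{n-j}u^{d-1+n-2j}.
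\]
Each polynomial $Q_n$ has at most $d$ terms. For real $u$ the left side is bounded by $1$ in the disc, so $|Q_n|\le1$ on $[-1,1]$. Thus every $Q_n(i/s)$ is admissible in the definition of $S_d$. Taking $u=i/s$, we get
\[
S_d(s)\ge(1-|w|)\Bigl|\frac{w+u}{1+uw}\Bigr|^{d-1},\qquad |w|<1 .
\]
The values $(w+u)/(1+uw)$ fill the disc with centre $(u-\bar u)/(1-|u|^2)$ and radius $|1-u^2|/(1-|u|^2)$. The centre has modulus $\sinh\Phi$. The radius is $\cosh\Phi$, because $|1-u^2|^2=(1-|u|^2)^2+4(\Im u)^2$. So the supremum of the modulus is $e^\Phi$, and $\liminf d^{-1}\log S_d(s)\ge\Phi$. Together with (i), this proves (ii). $\Box$

\medskip
From now on $\Omega=1$. This is no restriction: the substitution $\omega\mapsto\Omega\omega$ in Lemma \ref{L1} replaces $T$ by $\Omega T$ and $W$ by $W(\Omega\,\cdot)$. Taking $\psi=0$ shows that $E_{\pm T}(\Lambda)\le1/W(1)$. Hence every minimizer in Lemma \ref{L1} satisfies
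\begin{equation}\label{apriori}
|\psi(i\omega)|\le1+W(|\omega|)/W(1)\le2|\omega|^r,\qquad |\omega|\ge1 .
\end{equation}
The next lemma turns a bound on growth into a bound on the error.

\begin{lemma}\label{L2}
Let $0<\e<1$ and $I=[1+\e,1+2\e]$, and let $\Delta$ be the closed right isosceles triangle in the lower half-plane with hypotenuse $I$. Let $M=M_d\to\infty$, and let $u_d$ be analytic near $\Delta$. Suppose that there are constants $K>0$ and $T'<T$ such that, for large $d$,
\[
|u_d(\nu)|\le M^Kv^{-1/2}e^{T'Mv},\qquad \nu\in\Delta,\quad v=-\Im\nu>0 .
\]
Then $\liminf\max_{\nu\in I}|e^{iTM\nu}-u_d(\nu)|\ge1$. If the $u_d$ are real on $I$, then also
$\liminf\max_{\nu\in I}|\cos(TM\nu-\beta_d)-u_d(\nu)|\ge1$ for any real $\beta_d$.
\end{lemma}

\emph{Proof.} Let $\varphi(\nu)=(\nu-1-\e)^N(1+2\e-\nu)^N$ with an integer $N\ge K$. On the legs of $\Delta$ we have $\varphi(\nu)=O(v^N)$. Moving the path of integration to the legs, we get for every $j\ge1$
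\begin{equation}\label{osc}
\int_Iu_d(\nu)e^{-ijTM\nu}\varphi(\nu)\,d\nu
=O\Bigl(M^K\int_0^\infty v^{N-1/2}e^{-(T-T')Mv}dv\Bigr)=O(M^{-1/2}).
\end{equation}
For $j=1$ this gives $\int_I\varphi\le\max_I|e^{iTM\nu}-u_d|\int_I\varphi+o(1)$, which is the first claim.

For the second, write $\vartheta=TM\nu-\beta_d$ and fix an odd $n$. The function $\cos^n\vartheta$ is a combination of $e^{\pm ijTM\nu}$, $1\le j\le n$, with bounded coefficients. By \eqref{osc} and its conjugate, $\int_Iu_d\,\varphi\cos^n\vartheta\to0$. Thus
\[
\int_I\varphi\,|\cos\vartheta|^{n+1}\le\max_I|\cos\vartheta-u_d|\int_I\varphi\,|\cos\vartheta|^n+o(1).
\]
The two integrals tend to $m_{n+1}\int_I\varphi$ and $m_n\int_I\varphi$, where $m_n$ is the mean of $|\cos|^n$ over a period. It remains to note that $m_{n+1}/m_n\to1$ as $n\to\infty$. $\Box$

\begin{corollary}\label{Cor}
Let $c>0$ and $M=\sqrt{cd/T}$, and let $\chi_d$ be analytic in $\C\setminus(-\infty,0]$. Suppose that, for some $K>0$ and large $d$,
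\begin{equation}\label{growth}
|\chi_d(s)|\le M^K\Bigl(\frac{|s|}{\Re s}\Bigr)^{1/2}\exp\Bigl((c+o(1))\frac{d\,\Re s}{|s|^2}\Bigr)
\end{equation}
uniformly for $\Re s>0$, $M\le|s|\le3M$. Suppose also that one of the following holds for all $d$ and all $\omega\ge1$:
\begin{itemize}
\item[(a)] $|e^{i\omega T}-\chi_d(i\omega)|\le e_dW(\omega)$;
\item[(b)] $\chi_d(i\omega)$ is real and $|\cos(\omega T-\beta_d)-\chi_d(i\omega)|\le e_dW(\omega)$, with $\beta_d\in\R$.
\end{itemize}
Then $\liminf e_dW(M)\ge1$.
\end{corollary}

\emph{Proof.} For $\nu\in\Delta$ and $s=iM\nu$, we have $\Re s=Mv$ and $(1+\e)M\le|s|\le3M$. So Lemma \ref{L2} applies to $u_d(\nu)=\chi_d(iM\nu)$ with $T'=T/(1+\e)$. It gives $\liminf e_dW((1+2\e)M)\ge1$. Now use \eqref{W} and let $\e\to0$. $\Box$

\medskip
The transfer functions of \eqref{pred} are polynomials in $w=s^{-\alpha}$. The closure of the image of $\{i\omega:|\omega|\ge1\}$ in the $w$-plane is the union of two segments
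\[
V_\alpha=\{\rho e^{\pm i\pi\alpha/2}:\ 0\le\rho\le1\}.
\]
Let $G_\alpha\ge0$ be the Green function of the complement of $V_\alpha$ with pole at infinity, extended by zero to $V_\alpha$. We shall use the Bernstein--Walsh inequality \cite[Section 5.5]{R}: a polynomial $P$ of degree at most $n$ satisfies $|P(w)|\le e^{nG_\alpha(w)}\max_{V_\alpha}|P|$. Part (ii) of the next lemma is a version of the standard dual estimate.

\begin{lemma}\label{L3}
Fix $\alpha\in(0,2)$.
\begin{itemize}
\item[(i)] $G_\alpha(w)=(c_\alpha+o(1))\Re w^{1/\alpha}$ as $w\to0$, uniformly for $|\arg w|\le\pi\alpha/2$.
\item[(ii)] Let $\sigma$ be a complex measure on $V_\alpha$, of total variation at most $1$, that annihilates the polynomials of degree at most $d$, where $d\ge1$. Then $\widehat\sigma(w)=\int(w-w')^{-1}d\sigma(w')$ satisfies
\[
|\widehat\sigma(w)|\le Ce^{-dG_\alpha(w)}\Bigl(d^2+\frac1{\dist(w,V_\alpha)}\Bigr),\qquad w\notin V_\alpha ,
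\]
with an absolute constant $C$.
\end{itemize}
\end{lemma}

\emph{Proof.} (i) Put
\[
m=\max_{t>0}\frac{t^\alpha}{1+t^2}=\Bigl(\frac\alpha2\Bigr)^{\alpha/2}\Bigl(1-\frac\alpha2\Bigr)^{1-\alpha/2},\qquad
J(p)=\frac{p^\alpha}{m(1-p^2)},\quad \Re p\ge0 .
\]
The only pole of $J$ is a simple one at $p=1$, and $J(0)=J(\infty)=0$. As $p$ runs along the imaginary axis, $J(p)$ traverses each segment of $V_\alpha$ outwards and back. By the argument principle, $J$ takes each value outside $V_\alpha$ exactly once in the open half-plane. Being an open map, it is injective there, and hence it omits its boundary values. So $J$ maps the half-plane conformally onto the complement of $V_\alpha$ in the sphere, and
\[
G_\alpha(J(p))=\Re\log\frac{1+p}{1-p}.
\]
Near $0$, the function $u=p\,(m(1-p^2))^{-1/\alpha}$ has an inverse $p(u)=m^{1/\alpha}u+\cdots$, which is odd and has real coefficients. For small $u$ with $\Re u\ge0$ we have $\Re p(u)\ge0$ and $J(p(u))=u^\alpha$. Therefore
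\[
G_\alpha(u^\alpha)=\Re\bigl(2m^{1/\alpha}u+b_1u^3+b_2u^5+\cdots\bigr),\qquad b_k\in\R .
\]
Since $2m^{1/\alpha}=c_\alpha$ and $|\Re u^{2k+1}|\le(2k+1)|u|^{2k}\Re u$, the claim follows.

(ii) We always have $|\widehat\sigma(w)|\le1/\dist(w,V_\alpha)$, which suffices where $G_\alpha\le1/d$. The function $G_\alpha$ does not exceed the Green function of either segment, so $G_\alpha(w)\le C_1\dist(w,V_\alpha)^{1/2}$. Hence $|\widehat\sigma|e^{dG_\alpha}\le eC_1^2d^2$ on the curve $G_\alpha=1/d$. Outside this curve, $\log|\widehat\sigma|+dG_\alpha$ is subharmonic. It tends to $-\infty$ at infinity, because $\widehat\sigma(w)=O(|w|^{-d-2})$. The maximum principle completes the proof. $\Box$

\medskip
\emph{Proof of Theorem \ref{Th2}.}
We first prove the upper bound in (i). Fix $\e\in(0,1)$ and integers $N>r+4$ and $k\ge r$. Put
\[
M=(1-\e)\sqrt{c_\alpha d/T},\qquad g(s)=e^{sT}\bigl(1-(s/M)^{4k}\bigr)^N .
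\]
In this part of the proof, $c$, $C$ and $K$ denote positive constants that do not depend on $d$.

Define a continuous function $\widetilde g$ on $V_\alpha$ by $\widetilde g((i\omega)^{-\alpha})=g(i\omega)$ for $1\le|\omega|\le M$, and by $\widetilde g=0$ elsewhere. Choose $\gamma$ with $\pi/2<\gamma<\min(\pi,\pi/\alpha)$. The map $w=s^{-\alpha}$ is univalent on the closure of the domain $\{1/2<|s|<M,\ |\arg s|<\gamma\}$. Let $L$ be the positively oriented boundary of its image. This contour meets $V_\alpha$ only at the images of $\pm iM$, where $g$ vanishes. So Cauchy's formula gives
\[
\widetilde g(w')=\frac1{2\pi i}\int_L\frac{g(w^{-1/\alpha})}{w-w'}\,dw\qquad\text{for all }w'\in V_\alpha ,
\]
with a bounded integrand. For any $\sigma$ as in Lemma \ref{L3}(ii), it follows that
\begin{equation}\label{dual}
\Bigl|\int\widetilde g\,d\sigma\Bigr|\le C\int_L|g(s)|\,e^{-dG_\alpha(w)}\Bigl(d^2+\frac1{\dist(w,V_\alpha)}\Bigr)|dw| .
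\end{equation}
We estimate the parts of $L$ separately.

On $|s|=1/2$, the function $g$ is bounded, and both $G_\alpha$ and the distance to $V_\alpha$ are bounded below. The contribution is $O(d^2e^{-cd})$.

On $\arg s=\pm\gamma$, we have $|g(s)|\le2^Ne^{-c|s|}$ and $\dist(w,V_\alpha)\ge c|w|\ge cM^{-\alpha}$. Harnack's inequality, applied along a chain of discs of radii comparable to $|w|$, gives $G_\alpha(w)\ge c|s|^{-K}$. Since $|s|+d|s|^{-K}\ge d^{1/(1+K)}$, the contribution decays faster than any power of $d$.

On the remaining arc, write $s=Me^{i\theta}$. Here
\[
|1-e^{4ik\theta}|\le4k|\cos\theta|,\qquad \dist(w,V_\alpha)\ge cM^{-\alpha}|\cos\theta|,
\]
and, for large $d$,
\[
|e^{sT}|e^{-dG_\alpha(w)}\le e^{-cM|\cos\theta|}.
\]
For $\cos\theta\le0$, the last inequality holds because $G_\alpha\ge0$. For $\cos\theta>0$, it holds because $dG_\alpha(w)=(1+o(1))(1-\e)^{-2}TM\cos\theta$ by Lemma \ref{L3}(i). The integrand in \eqref{dual} is thus $O(d^2M^{-N}+M^{\alpha+1-N})$, and the arc has length $O(M^{-\alpha})$. As $d=O(M^2)$, the contribution is $O(M^{4-N})$.

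Consequently \eqref{dual} is $o(M^{-r})$, uniformly in $\sigma$. By the Hahn--Banach and Riesz theorems, there is a polynomial $P$ of degree at most $d$ with $\max_{V_\alpha}|\widetilde g-P|=o(M^{-r})$. Since $\widetilde g(\bar w)=\overline{\widetilde g(w)}$, we may take $P$ with real coefficients. Since $\widetilde g(0)=0$, we may drop its constant term. Then $\psi(s)=P(s^{-\alpha})$ belongs to $\Psi(\Lambda_{\alpha,d})$.

For $|\omega|=\nu M$ with $1/M\le\nu\le1$, condition \eqref{W} gives
\[
\frac{|e^{i\omega T}-g(i\omega)|}{W(|\omega|)}\le\frac{\min(1,N\nu^{4k})}{\nu^rW(M)}\le\frac{N^{r/(4k)}}{W(M)} .
\]
For $|\omega|\ge M$, the function $\widetilde g$ vanishes and $1/W(|\omega|)\le1/W(M)$. Also $W(M)=O(M^r)$. By Lemma \ref{L1} and \eqref{W},
\[
\limsup_{d\to\infty}E_T(\Lambda_{\alpha,d})\,W\bigl(\sqrt{c_\alpha d/T}\bigr)\le(1-\e)^{-r}N^{r/(4k)} .
\]
Letting $k\to\infty$ and $\e\to0$ proves the upper bound.

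For the lower bounds, let $\psi_d$ be a minimizer in Lemma \ref{L1} for $\Lambda_{\alpha,d}$, with horizon $T$ in (i) and $-T$ in (ii). Fix an integer $l\ge r/\alpha$. The function $s^{-\alpha l}\psi_d(s)$ is a polynomial in $s^{-\alpha}$ of degree at most $d+l$, and it is bounded by $2$ on $V_\alpha$ by \eqref{apriori}. The Bernstein--Walsh inequality gives
\begin{equation}\label{BW}
|\psi_d(s)|\le2|s|^{\alpha l}\exp\bigl((d+l)G_\alpha(s^{-\alpha})\bigr).
\end{equation}
By Lemma \ref{L3}(i), this implies \eqref{growth} with $c=c_\alpha$. Corollary \ref{Cor}(a) completes the proof of (i).

For (ii), put $\kappa=\alpha/(2-\alpha)$ and define $M$ by $TM^{1+\kappa}=\kappa c_{2-\alpha}d$. Then $M=Cd^{1-\alpha/2}$ for a constant $C$. Take $0<\e<1/\kappa$ and $u_d(\nu)=\overline{\psi_d(iM\bar\nu)}$ in Lemma \ref{L2}. For $\nu\in\Delta$, the point $s=iM\bar\nu$ has $|s|\ge(1+\e)M$ and $\arg s=\pi/2+\delta$ with $0\le\delta\le v\le\e/2$. Hence $\arg(-s^{-\alpha})=(2-\alpha)(\pi/2-\kappa\delta)$. Since $V_\alpha=-V_{2-\alpha}$, Lemma \ref{L3}(i) yields
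\[
(d+l)G_\alpha(s^{-\alpha})=(c_{2-\alpha}+o(1))\,d\,|s|^{-\kappa}\sin\kappa\delta\le(1+o(1))(1+\e)^{-\kappa}TMv .
\]
By \eqref{BW}, the hypothesis of Lemma \ref{L2} holds. For $\nu\in I$,
\[
|e^{iTM\nu}-u_d(\nu)|=|e^{-iTM\nu}-\psi_d(iM\nu)|\le E_{-T}(\Lambda_{\alpha,d})(1+2\e)^rW(M).
\]
Applying Lemma \ref{L2} and letting $\e\to0$ proves (ii). $\Box$

\medskip
\emph{Proof of Theorem \ref{Th1}.}
Theorem \ref{Th2}(i) with $\alpha=1$ gives the asymptotics of $E_T(\{1,\dots,d\})$, and hence the upper bound for $E_d^{\Z}$. For any $\alpha\in(0,2)$, the same theorem and \eqref{W} give
\[
\limsup_{d\to\infty}E^{\R}_d\,W\bigl(\sqrt{2d/T}\bigr)\le(2/c_\alpha)^{r/2}.
\]
The right side tends to $1$ as $\alpha\uparrow2$. Since $E_d^{\C}\le E_d^{\R}$, it remains to bound $E_d^{\C}$ and $E_d^{\Z}$ from below.

Let $\Lambda_d$ be arbitrary sets of at most $d$ orders, and let $\psi_d$ be minimizers in Lemma \ref{L1}. By \eqref{apriori}, Theorem \ref{Th3}(i) applies to $s^{-r}\psi_d(s)/2$. Since $\Phi(s)\le2\Re s/(|s|^2-1)$, the functions $\psi_d$ satisfy \eqref{growth} with $c=2$. Corollary \ref{Cor}(a) gives
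\[
\liminf_{d\to\infty}E_T(\Lambda_d)\,W\bigl(\sqrt{2d/T}\bigr)\ge1 .
\]
As the sets $\Lambda_d$ were arbitrary, this proves (ii).

Now let the $\Lambda_d$ consist of integers, so that $\psi_d$ has real coefficients. Split $\psi_d$ into its even part $\psi_d^{\rm e}$ and its odd part $\psi_d^{\rm o}$. On the imaginary axis, $\psi_d^{\rm e}=\Re\psi_d$ and $-i\psi_d^{\rm o}=\Im\psi_d$. One of these two functions has at most $d/2$ terms; call it $\chi_d$. It satisfies \eqref{apriori}, so Theorem \ref{Th3}(i) gives \eqref{growth} with $c=1$ (this is trivial if $\chi_d=0$). It also satisfies condition (b) of Corollary \ref{Cor}, with $e_d=E_T(\Lambda_d)$ and $\beta_d\in\{0,\pi/2\}$. Hence $\liminf E_T(\Lambda_d)\,W(\sqrt{d/T})\ge1$, which proves (i). $\Box$

\end{document}
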